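\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of the Corrected Chernoff Bound for Rate-Compatible Sphere-Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Divsalar and Wesel bound the probability that bounded-distance decoding fails at each of $m$ incremental transmissions over the AWGN channel. Their derivation works through a nested integral, with a Chernoff bound and a change of variables at each of $m-1$ levels. This paper proves the bound with a single linear change of variables, for every $m$ and for arbitrary step sizes and decoding radii. The printed statement needs two repairs: one subscript in its recursion is off by one, and its parameters must be nonnegative. An example shows that the statement is false without either repair. The repaired bound is exactly the one that the original method produces.

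The same change of variables gives the companion lower bound and a refinement of the upper bound. For sphere-packing radii, it also shows that the optimization in the repaired bound reduces to one parameter.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}
Feedback allows short codes to operate near capacity, as Polyanskiy et al.\ \cite{PPV} showed. Chen et al.\ \cite{CSW} introduced rate-compatible sphere-packing (RCSP) to study this effect in incremental redundancy systems. Latency and throughput in that model are determined by the probabilities that several successive decoding attempts all fail. Williamson et al.\ \cite{WCW} evaluated these probabilities numerically for at most six transmissions.

Chen, Divsalar and Wesel \cite{CDW} treat any number $m$ of transmissions. Their main result \cite[Theorem~4]{CDW} is a recursively defined upper bound on the joint error probability. They prove the case $m=2$ by applying a Chernoff bound inside a chi-square integral, passing to Gaussian coordinates, and rescaling. The general case is sketched as an iteration of these steps. Chen et al.\ \cite{CWSW} later compared bounds of this kind with the marginal error probabilities.

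The closest precedent for the proof below is the rescaling of the first noise block in the proof of \cite[Lemma~1]{CDW}. Comparing Gaussian laws of different variances is itself a classical device. It is an instance of the exponential change of measure associated with the Chernoff bound and its multivariate form \cite{Chernoff,DZ}, and it is used in importance sampling as variance scaling \cite{SB}.

\subsection{Main Contribution}
This paper shows that rescaling alone proves the bound, provided that all noise blocks are rescaled together, each by its own factor. The proof consists of one telescoping identity and one substitution in an integral. It needs no conditioning, moment generating function or iterated estimate, and it does not rest on the two-transmission case. We know of no earlier treatment of this bound that avoids the iteration.

Theorem~4 of \cite{CDW} cannot be proved literally as printed, because of two slips in its statement. Section~\ref{sec:repair} identifies them and shows that the version proved here loses nothing relative to the method of \cite{CDW}. Section~\ref{sec:rcsp} uses the new proof to simplify the choice of parameters.

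\section{Problem Statement}
A message is sent over an AWGN channel in at most $m\ge 1$ blocks, whose lengths $I_1,\dots,I_m$ are positive integers. After block $j$ the receiver holds $N_j=I_1+\dots+I_j$ symbols and attempts bounded-distance decoding with radius $r_j\ge 0$.

Normalize the noise vector $z\in\mathbb{R}^{N_m}$ to have density
\[
\varphi(z)=(2\pi)^{-N_m/2}e^{-\|z\|^2/2}.
\]
Its $j$th block consists of the coordinates $N_{j-1}+1,\dots,N_j$, where $N_0=0$. In the RCSP model, attempt $j$ fails on the set
\[
\zeta_j=\{z: S_j(z)>r_j^2\},\qquad S_j(z)=\sum_{k=1}^{N_j}z_k^2 .
\]
By definition, $S_j$ is distributed as $\chi^2_{N_j}$, a chi-square variable with $N_j$ degrees of freedom. The goal is to bound $\Pr(\zeta_1\cap\dots\cap\zeta_m)$. The bounds of Section~\ref{sec:main} assume no relation among the radii.

\section{Main Results}
\label{sec:main}

\subsection{Joint Error Bound: Two Transmissions}
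The case $m=2$ illustrates the idea. Take $0\le u<1/2$ and shrink $\zeta_1\cap\zeta_2$ toward the origin by the factor $\sqrt{1-2u}$. This has three effects.
\begin{itemize}
\item The density at each point is multiplied by $e^{u\|z\|^2}\ge e^{ur_2^2}$.
\item Volumes are multiplied by $(1-2u)^{N_2/2}$.
\item The set lands inside $\{S_1>(1-2u)r_1^2\}$.
\end{itemize}
Hence
\[
e^{ur_2^2}(1-2u)^{N_2/2}\Pr(\zeta_1\cap\zeta_2)\le
\Pr\left(\chi^2_{I_1}>(1-2u)r_1^2\right),
\]
which is the upper bound of \cite[Lemma~1]{CDW}.

\subsection{Joint Error Bounds: $m$ Transmissions}
Letting the shrinking factor depend on the block gives the general result, which is \cite[Theorem~4]{CDW} with the two repairs.

\begin{theorem}
\label{thm:main}
For $u_1,\dots,u_{m-1}\in[0,1/2)$, set $h_0=0$, $g_0=1$, and for $1\le i\le m-1$,
\begin{align}
h_i&=h_{i-1}+u_i(1-2h_{i-1}),\label{eq:h}\\
g_i&=g_{i-1}\,e^{-u_i(1-2h_{i-1})r_{m-i+1}^2}\,(1-2h_i)^{-I_{m-i+1}/2}.\label{eq:g}
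\end{align}
Then, with the infimum taken over all such parameters,
\begin{equation}
\label{eq:main}
\Pr\Big(\bigcap_{j=1}^m\zeta_j\Big)\le
\inf\frac{g_{m-1}\Pr\left(\chi^2_{I_1}>(1-2h_{m-1})r_1^2\right)}{(1-2h_{m-1})^{I_1/2}}.
\end{equation}
\end{theorem}

The statement in \cite{CDW} also lists a parameter $u_m$, which does not enter the bound. The proof of Theorem~\ref{thm:main} yields two further inequalities. The first is \cite[Corollary~5]{CDW} with the same repairs.

\begin{corollary}
\label{cor:lower}
For $m\ge2$ and any parameters as in Theorem~\ref{thm:main},
\begin{multline*}
\Pr\Big(\bigcap_{j=1}^m\zeta_j\Big)\ge\Pr\Big(\bigcap_{j=2}^m\zeta_j\Big)\\
-\frac{g_{m-1}\Pr\left(\chi^2_{I_1}\le(1-2h_{m-1})r_1^2\right)}{(1-2h_{m-1})^{I_1/2}}.
\end{multline*}
\end{corollary}

\begin{corollary}
\label{cor:min}
Inequality \eqref{eq:main} remains true when the probability on its right side is replaced by
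\[
\min_{1\le j\le m}\Pr\left(\chi^2_{N_j}>(1-2h_{m-1})r_j^2\right).
\]
\end{corollary}

\subsection{Relation to the Printed Statement}
\label{sec:repair}
The statement in \cite{CDW} differs from Theorem~\ref{thm:main} in two ways.
\begin{enumerate}
\item[(a)] For $i\ge2$, the last factor of \eqref{eq:g} is printed with $h_{i-1}$ in place of $h_i$. For $i=1$ it agrees with \eqref{eq:g}.
\item[(b)] Only $u_i<1/2$ is required. Nonnegativity is stated in \cite[Lemma~1]{CDW} but is left implicit in the theorem.
\end{enumerate}

\begin{proposition}
\label{prop:false}
Either change (a) or change (b), taken alone, makes Theorem~\ref{thm:main} false, even for $m=3$ and the sphere-packing radii \eqref{eq:radii}.
\end{proposition}

The iteration sketched in \cite{CDW} leads to \eqref{eq:g} as well. At the start of round $i$, the energy $t$ of block $j=m-i+1$ carries the weight $e^{h_{i-1}t}$. Rescaling to remove this weight contributes $(1-2h_{i-1})^{-I_j/2}$. The Chernoff step that follows contributes the exponential in \eqref{eq:g} and a factor $(1-2u_i)^{-I_j/2}$. The two powers multiply to $(1-2h_i)^{-I_j/2}$, and the printed recursion omits the second. Slip (a) does not affect the case $m=2$.

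\section{Application to RCSP}
\label{sec:rcsp}
With $M\ge1$ messages and SNR $\eta>0$, ideal sphere-packing \cite{CSW,CDW} gives the radii
\begin{equation}
\label{eq:radii}
r_j^2=N_j(1+\eta)M^{-2/N_j}.
\end{equation}
The ratio $r_j^2/N_j$ is then nondecreasing in $j$. This remains so under the pessimistic radius estimate in \cite{CDW}, which multiplies \eqref{eq:radii} by a constant. For such radii, \eqref{eq:main} is optimized by shrinking all blocks equally.

\begin{theorem}
\label{thm:one}
Let $m\ge2$, and suppose that $r_j^2/N_j\le r_m^2/N_m$ for all $j$. Then the right side of \eqref{eq:main} equals
\begin{equation}
\label{eq:one}
\inf_{0\le u<1/2}\frac{e^{-ur_m^2}\Pr\left(\chi^2_{I_1}>(1-2u)r_1^2\right)}{(1-2u)^{N_m/2}}.
\end{equation}
\end{theorem}

Expression \eqref{eq:one} is the two-transmission bound for $\zeta_1\cap\zeta_m$. The numerical examples in \cite{CDW} rely largely on pairs of error events. Theorem~\ref{thm:one} shows that, for the bound \eqref{eq:main} with sphere-packing radii, keeping only the first and last events costs nothing.

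\section{Conclusions}
The corrected $m$-transmission bound of Chen, Divsalar and Wesel compares the joint error set with one linear image of itself. Its three factors account for the gain in density, the loss in volume, and the probability of a set containing the image. The companion lower bound has the same proof. For sphere-packing radii, a scalar optimization evaluates the upper bound \eqref{eq:main} for any number of transmissions.

\section*{Appendix}
The proofs below use no result from \cite{CDW}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix the parameters, and index them by block: put $a_j=1-2h_{m-j+1}$ for $2\le j\le m+1$, and $a_1=a_2$. Since \eqref{eq:h} says that $1-2h_i=(1-2u_i)(1-2h_{i-1})$,
\[
0<a_1=a_2\le\dots\le a_{m+1}=1 .
\]
Let $\lambda_j=(a_{j+1}-a_j)/2\ge0$. Then $\lambda_1=0$, and \eqref{eq:g} reads $g_i=g_{i-1}e^{-\lambda_jr_j^2}a_j^{-I_j/2}$ with $j=m-i+1$. So the fraction in \eqref{eq:main} is
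\begin{equation}
\label{eq:three}
\frac{\Pr(\chi^2_{I_1}>a_1r_1^2)}{e^{\rho}\,\Delta},\quad
\rho=\sum_{j=1}^m\lambda_jr_j^2,\quad
\Delta=\prod_{j=1}^m a_j^{I_j/2}.
\end{equation}

Let $D$ be the linear map that multiplies block $j$ by $\sqrt{a_j}$ for each $j$. Its determinant is $\Delta$, and
\begin{equation}
\label{eq:tel}
\|z\|^2-\|Dz\|^2=2\sum_{j=1}^m\lambda_jS_j(z),
\end{equation}
because a squared coordinate in block $k$ has coefficient $1-a_k=\sum_{j=k}^m(a_{j+1}-a_j)$ on both sides.

For $z$ in $A=\bigcap_{j=1}^m\zeta_j$, identity \eqref{eq:tel} gives $\varphi(Dz)\ge e^{\rho}\varphi(z)$. Also $S_1(Dz)=a_1S_1(z)>a_1r_1^2$. Substituting $y=Dz$, we obtain
\begin{align}
\Pr(\chi^2_{I_1}>a_1r_1^2)&\ge\int_{DA}\varphi(y)\,dy\nonumber\\
&=\Delta\int_A\varphi(Dz)\,dz\ \ge\ e^{\rho}\Delta\Pr(A).\label{eq:chain}
\end{align}
Divide by $e^{\rho}\Delta$ and take the infimum.
\end{IEEEproof}

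The remaining proofs keep this notation.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lower}]
Take $A=\zeta_1^c\cap\bigcap_{j=2}^m\zeta_j$ instead. Since $\lambda_1=0$, we still have $\varphi(Dz)\ge e^\rho\varphi(z)$ on $A$, while now $S_1(Dz)\le a_1r_1^2$. Thus \eqref{eq:chain} holds with $\Pr(\chi^2_{I_1}\le a_1r_1^2)$ on the left. Subtract the resulting bound on $\Pr(A)$ from $\Pr(\bigcap_{j=2}^m\zeta_j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:min}]
Every $a_k$ is at least $a_1$, so $S_j(Dz)\ge a_1S_j(z)>a_1r_j^2$ on the joint error set. The left side of \eqref{eq:chain} may therefore be replaced by $\Pr(\chi^2_{N_j}>a_1r_j^2)$ for any $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:false}]
Take $(I_1,I_2,I_3)=(2,n,2)$, $\eta=1$ and $M=2^n$, and let $n\to\infty$. By \eqref{eq:radii}, $r_1^2\to0$, and both $r_2^2/n$ and $r_3^2/n$ tend to $1/2$. By the law of large numbers, $S_2/n$ and $S_3/n$ tend to $1$ in probability. Hence $\Pr(\zeta_1\cap\zeta_2\cap\zeta_3)\to1$.

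Under (a), the choice $(u_1,u_2)=(0,1/4)$ gives $h_2=1/4$ and $g_2=e^{-r_2^2/4}$. The claimed upper bound is then at most $2e^{-r_2^2/4}$, which tends to $0$.

Under (b), the choice $(u_1,u_2)=(-1/2,0)$ gives $h_1=h_2=-1/2$. The claimed upper bound is then at most
\[
e^{r_3^2/2}\,2^{-N_3/2}=\exp\left(\tfrac n4(1-2\ln2)+o(n)\right),
\]
which also tends to $0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
The parameters $(u,0,\dots,0)$ turn the fraction in \eqref{eq:main} into the fraction in \eqref{eq:one}. It remains to show that other parameters do no better. Given any admissible choice, define $u$ by
\[
1-2u=\frac1{N_m}\sum_{j=1}^m I_ja_j .
\]
Then $a_1\le1-2u\le1$, so $0\le u<1/2$ and
\[
\Pr(\chi^2_{I_1}>a_1r_1^2)\ge\Pr\left(\chi^2_{I_1}>(1-2u)r_1^2\right).
\]
The arithmetic--geometric mean inequality gives $\Delta\le(1-2u)^{N_m/2}$. Finally, \eqref{eq:tel} at $z=(1,\dots,1)$ gives $\sum_j\lambda_jN_j=uN_m$, whence
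\[
\rho\le\frac{r_m^2}{N_m}\sum_{j=1}^m\lambda_jN_j=ur_m^2 .
\]
By these three inequalities, the fraction in \eqref{eq:three} is at least the fraction in \eqref{eq:one} at this $u$.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp. 4903--4925, 2011.

\bibitem{CSW}
T.-Y. Chen, N.~Seshadri, and R.~D. Wesel, ``A sphere-packing analysis of incremental redundancy with feedback,'' in \emph{Proc. IEEE Int. Conf. Commun.}, Kyoto, Japan, 2011.

\bibitem{WCW}
A.~R. Williamson, T.-Y. Chen, and R.~D. Wesel, ``A rate-compatible sphere-packing analysis of feedback coding with limited retransmissions,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012, arXiv:1202.1458.

\bibitem{CDW}
T.-Y. Chen, D.~Divsalar, and R.~D. Wesel, ``Chernoff bounds for analysis of rate-compatible sphere-packing with numerous transmissions,'' arXiv:1205.4266, 2012. Statement numbers and remarks on the printed text refer to the arXiv version.

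\bibitem{CWSW}
T.-Y. Chen, A.~R. Williamson, N.~Seshadri, and R.~D. Wesel, ``Feedback communication systems with limitations on incremental redundancy,'' arXiv:1309.0707, 2013.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp. 493--507, 1952.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. New York: Springer, 1998.

\bibitem{SB}
K.~S. Shanmugam and P.~Balaban, ``A modified Monte-Carlo simulation technique for the evaluation of error rate in digital communication systems,'' \emph{IEEE Trans. Commun.}, vol.~28, no.~11, pp. 1916--1924, 1980.

\end{thebibliography}

\end{document}
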